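# The Exact Cost of Black-Box Inverse Problems with Score-Based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many runs of a black-box forward model are needed to solve an inverse problem with a score-based prior. The prior may be any compactly supported distribution. Suppose the forward model is $\Lambda$-Lipschitz and multiplies squared distances on the support of the prior by factors in $[\alpha,\beta]$. For linear models with $\beta<2\alpha$, a zeroth-order reverse diffusion reconstructs the signal from a cold start using, to leading order, $2\Lambda^2F/(2\alpha-\beta)$ misfit evaluations, where $F$ is the negative log-evidence. The bound is dimension-free and extends to nonlinear models under the tangential cone condition. We prove that it is minimax optimal, including the constant 2. We also prove that $\beta=2\alpha$ is a sharp threshold: at and above it, the optimal cost grows as the square root of the number of measurements. For Gaussian forward models, we obtain calibrated samples from networks that are accurate only in mean square.

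## 1 Introduction

We study the recovery of $x\in\mathbb R^d$ from $y=A(x)+\xi\in\mathbb R^m$ when $A$ can be run but neither differentiated nor transposed, and the prior is available through a score-based generative model (SGM). Sahin, Sharif and Hashemi (2026) gave the first non-asymptotic guarantee in this setting. Their variance-reduced zeroth-order (ZO) sampler reaches relative Fisher information $\varepsilon$ in $O(d^7/\varepsilon^4)$ evaluations.

That guarantee is local: with a multimodal prior, it allows the sampler to stay in a mode unrelated to $x$. It also does not explain why their method succeeds at $d=65{,}536$ with batches far smaller than $d$. The basic question remains: how many runs of the forward model does it take to find the signal?

Our **first main contribution** is a global, dimension-free answer. In the notation of the abstract,

$$
n\approx\frac{2\Lambda^2}{2\alpha-\beta}\,F \tag{1}
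$$

evaluations suffice, whereas rejection sampling from the prior uses $e^F$. The method needs no variance reduction. The error of the plain ZO estimator is essentially white Gaussian noise, which the denoiser removes.

Our **second main contribution** is the matching converse, for every fixed ratio $\beta/\alpha>1$.

The results are as follows.

- Theorem 1 proves (1) for arbitrary compactly supported priors. It uses scalar misfit values and $O(d)$ memory, and it covers a class of nonlinear models.
- Theorem 2 finds the minimax cost for priors with $e^k$ atoms. It is $(2+o(1))\Lambda^2k/(2\alpha-\beta)$ if $\beta<2\alpha$, and $\Theta(\Lambda^2\sqrt{km}/\alpha)$ if $\beta\ge2\alpha$. The lower bounds allow vector outputs, full knowledge of the prior and unlimited computation.
- Theorem 3 treats Gaussian forward models. It bounds the number of runs by the network's training loss and yields calibrated samples.

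Appendix A compares these results with earlier work and credits the tools used.

## 2 Preliminaries

### 2.1 Zeroth-Order Estimates

For independent $u_i\sim\mathcal N(0,I)$, the estimator of Nesterov and Spokoiny (2017) for $g=-\nabla f(c)$ is

$$
\hat g^\mu=-\frac1b\sum_{i=1}^b\frac{f(c+\mu u_i)-f(c)}{\mu}\,u_i. \tag{2}
$$

It costs $b+1$ evaluations. Let $\hat g$ be its limit as $\mu\downarrow0$. Splitting each $u_i$ into its components along and orthogonal to $g$ gives

$$
\hat g=Mg+\|g\|\sqrt{M/b}\;P_g^\perp\zeta,\qquad M\sim\chi_b^2/b, \tag{3}
$$

where $\zeta$ is a standard Gaussian vector independent of $M$, and $P_g^\perp$ projects onto $g^\perp$.

### 2.2 Black-Box Inverse Problems

Let the prior $p$ have compact support $S$. For $\sigma>0$, define the misfit, negative log-evidence and posterior by

$$
f(w)=\frac{\|y-A(w)\|^2}{2\sigma^2},\qquad F=-\log\int e^{-f}dp,\qquad d\pi=e^{F-f}dp.
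$$

Thus $F=\mathrm{KL}(\pi\|p)+\mathbb E_\pi f$. In Theorem 1, $y$ is arbitrary and $\sigma$ need not be the true noise level.

An SGM supplies the means of the measures

$$
p_{\theta,t}(dw)\propto\exp\big(\langle\theta,w\rangle-t\|w\|^2/2\big)\,p(dw).
$$

Indeed, $p_{\theta,t}$ is the law of $x\sim p$ given $x+t^{-1/2}\zeta=\theta/t$, so Tweedie's formula gives its mean from one score evaluation. At $(\theta,t)=(0,0)$ the mean is that of the prior. We write $D(\theta,t)$ for the denoiser that approximates these means.

## 3 Methods

### 3.1 Zeroth-Order Reconstruction with SGM Prior

Like Sahin et al., we first assume a uniformly accurate network.

**Assumption 1.** The point $D(\theta,t)$ is always within distance $\delta$ of the mean of $p_{\theta,t}$.

**Assumption 2.** The map $A$ is $C^1$. There are $0<\alpha\le\min\{\beta,\Lambda^2\}$ and $\eta\in[0,1)$ such that, for all $w,w'\in S$ and all $v$ within $\delta$ of $\operatorname{conv}S$:

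- (a) $\|A'(v)\|\le\Lambda$;
- (b) $\alpha\|w-w'\|^2\le\|A'(v)(w-w')\|^2\le\beta\|w-w'\|^2$;
- (c) $\|A(w)-A(v)-A'(v)(w-v)\|\le\eta\|A(w)-A(v)\|$.

Part (b) is the usual restricted isometry condition, and it allows $A$ a large kernel. Part (c) is the tangential cone condition of Hanke, Neubauer and Scherzer (1995). Linear models have $\eta=0$. Part (c) also holds for a linear model followed by unknown coordinatewise nonlinearities with slopes in $[1-\eta/3,1+\eta/3]$.

The difficulty is that the denoiser returns averages of points of $S$, and (b) does not directly apply to averages. The next proposition quantifies the loss. Put

$$
\Gamma=2\alpha-\beta,\qquad\gamma=\Gamma/\alpha,\qquad\kappa=1-\gamma=\beta/\alpha-1.
$$

**Proposition 1.** *Let $J$ be a matrix satisfying (b). Let $\nu$ be a law on $S$ with mean $\bar w$ and total variance $V$. For every $w\in S$, the vector $z=w-\bar w$ satisfies*

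$$
\alpha(\|z\|^2-\kappa V)\le\|Jz\|^2\le\beta(\|z\|^2+V).
$$

This explains the threshold. In our potential argument, lowering the denoiser's noise level gains $V$, and Proposition 1 loses $\kappa V$. The remaining $\gamma V$ pays for the noise in (3), whose cost is proportional to $V$ and does not involve $d$.

**The algorithm.** We first fix units. Divide $A$ and $y$ by $\sigma$, and rescale $x$ so that $\alpha=(1+\eta)^2/(1-\eta)$. This preserves $F$, $\beta/\alpha$ and $\Lambda^2/\alpha$. We measure $\delta$ and a bound $R\ge\operatorname{diam}S$ in the new length unit, which is of order $\sigma/\sqrt\alpha$. Constants $C$ and $C_0$ depend only on $\eta$.

Given $\varepsilon\in(0,1)$ and a bound $K$ on $F$, take $C_0$ large and set

$$
\lambda=\frac{\varepsilon\gamma}{40},\quad a=1-3\lambda,\quad\ell=\log(3+R^2),\quad t_*=\frac1{1+R^2},\quad\rho=\frac{\lambda^7}{C_0K\ell}.
$$

The annealing schedule is $t_0=0$ and $t_{j+1}=\min\{1,\,t_j+\rho(t_j+t_*)\}$. It reaches 1 after $N\le3\ell/\rho$ steps. Put $\Delta_j=t_{j+1}-t_j$ and $b_*=\lceil8\lambda^{-2}\log(10N/\varepsilon)\rceil$. Starting from $\theta_0=0$, iterate

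$$
c_j=D(\theta_j,at_j),\qquad
b_j=b_*+\Big\lceil\frac{2(1+\lambda)\Lambda^2\Delta_jf(c_j)}{\gamma-8\lambda}\Big\rceil,\qquad
\theta_{j+1}=\theta_j+\Delta_j(ac_j+\hat g_j^\mu). \tag{4}
$$

Here $\hat g_j^\mu$ is (2) at $c_j$ with batch size $b_j$. The output is $\hat x=\sum_{j<N}\Delta_jc_j$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta<2\alpha$ and $\delta\le\lambda(1-\eta)/(\Lambda^2(1+R))$. Let $K\ge\max\{F,\lambda^{-3}\}$. For all sufficiently small $\mu>0$, with probability at least $1-\varepsilon$, algorithm (4) evaluates $f$ at most*

$$
(1+\varepsilon)\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{2\Lambda^2K}{2\alpha-\beta}+C\lambda^{-9}K\ell^2\log(K\ell) \tag{5}
$$

*times, and its output satisfies, in the original units,*

$$
\mathbb E_{w\sim\pi}\|w-\hat x\|^2\le\frac{C\sigma^2K}{\varepsilon(2\alpha-\beta)}.
$$

*It calls $D$ at most $C\lambda^{-7}K\ell^2$ times and stores $O(d)$ numbers.*

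The proof is in Appendix B.2. The second term of (5), whose exponents we have not optimized, does not depend on $d$, $m$ or $\Lambda$. If $\nabla f$ is Lipschitz, an inverse-polynomial $\mu$ suffices.

**Corollary 1.** *Suppose $y=A(x)+\xi$ with $x\in S$ and $\|\xi\|\le\tau$. Suppose $p(B(x,r))\ge e^{-k}$, where $r>0$ and $k\ge\lambda^{-3}$. Choose $\sigma^2=(\tau+\sqrt\beta\,r/(1-\eta))^2/(2\varepsilon k)$. Then one may take $K=(1+\varepsilon)k$ in Theorem 1, and its output satisfies*

$$
\|\hat x-x\|^2\le C(\tau^2+\beta r^2)/(\varepsilon^2\Gamma).
$$

For example, a matrix with orthonormal rows, scaled by $\sqrt{d/m}$, has $\Lambda^2=d/m$. If it is nearly isometric on $S$, the leading cost is twice the undersampling factor times the number of nats that the prior needs to describe $x$.

### 3.2 Optimality and the Threshold

Fix $\beta>\alpha>0$. Define $Q(k,m,\Lambda)$ as the least $n$ with the following property. For every $d$ and every set $S$ of at most $e^k$ points in the unit ball of $\mathbb R^d$, there is a randomized algorithm that:

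- receives $S$ and $y=Ax$, and makes at most $n$ adaptive queries $v\mapsto Av$;
- returns $\hat x$ with $\|\hat x-x\|\le1/2$ with probability at least $2/3$, for every $x\in S$ and every $A\in\mathbb R^{m\times d}$ satisfying Assumption 2.

**Theorem 2.** *Let $k\to\infty$ with $k=o(m)$, $\log(m\Lambda^2/\alpha)=o(k)$ and $\Lambda^2\ge16\beta$.*

*(a) If $\beta<2\alpha$ and $\Lambda^2/\log^3k\to\infty$, then*

$$
Q=(2+o(1))\,\frac{\Lambda^2k}{2\alpha-\beta}.
$$

*(b) If $\beta\ge2\alpha$, then $Q=\Theta(\Lambda^2\sqrt{km}/\alpha)$, with constants depending only on $\beta/\alpha$.*

The proof is in Appendix B.4. Part (a) is attained by (4), which sees only the scalar misfit. Below the threshold, seeing all $m$ outputs of each run therefore gives no leading-order advantage in the worst case.

With $\Lambda^2=16\beta$, the hard instances in (b) have $d=m$ and require $\Omega(\sqrt{kd})$ runs. So no dimension-free bound exists once $\beta\ge2\alpha$, even though $A$ has bounded norm and is stably invertible on $S$.

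In all the hard instances the posterior is the point mass at $x$. The lower bounds therefore also apply to posterior sampling in total variation.

### 3.3 Calibrated Sampling with a Trained Network

Training controls only mean-square error. For Gaussian forward models, as in the validation experiments of Sahin et al., that is enough. We return to the original units. For any measurable $D$ and any grid $0=t_0<\dots<t_J=T$ with increments $\Delta_j$, define

$$
\mathcal L=\frac12\sum_{j<J}\Delta_j\,\mathbb E\|x-D(t_jx+\sqrt{t_j}\,\zeta,\,t_j)\|^2+\frac12m\sigma^2T.
$$

The first term is the denoising training loss.

**Theorem 3.** *Let $x\sim p$, let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries with $m\le d$, and let $\xi\sim\mathcal N(0,\sigma^2I)$, all independent. Suppose $m\ge CJ(1+\mathcal L)/\varepsilon^2$. There is an algorithm that makes $J$ calls to $D$ and, on average, at most*

$$
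CJ\Big(\frac{d\mathcal L}{\varepsilon m}+\log\frac{2J}\varepsilon\Big)
$$

*queries $v\mapsto Av$, and returns $z$ such that $(x,z)$ is within total variation $\varepsilon$ of $(x,\,x+T^{-1/2}\zeta)$.*

The proof is in Appendix B.5. For the exact denoiser and a doubling grid with $t_1\le(\operatorname{diam}S)^{-2}$, the I-MMSE identity (Guo, Shamai and Verdú, 2005) bounds the training loss by $\frac12+2I(x;x+T^{-1/2}\zeta)$. A trained network adds its weighted mean-square error.

Reverse diffusion from $z$ targets $p_{Tz,T}$. A draw $x'$ from this law is calibrated: $(x',z)$ and $(x,z)$ are within total variation $2\varepsilon$. It samples the posterior given the statistic $z$, which can be wider than the posterior given $A$ and $y$.

## 4 Conclusion

Below restricted condition number two, the cost of black-box reconstruction is proportional to the negative log-evidence, with the exact constant in (1). At and above two, dependence on dimension is unavoidable. Theorem 1 locates the posterior in mean square, and we do not claim total-variation sampling of the full posterior for general priors. It remains open whether mean-square score accuracy suffices for deterministic forward models.

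## A Comparison to Related Work

### A.1 Black-Box Algorithms

The closest work is Sahin et al. (2026). They need no restricted isometry, but their global guarantee requires a Poincaré inequality for the posterior. Better Fisher information rates are now known with gradients (Chewi and Wibisono, 2026; Chen et al., 2026). Finite differencing those methods costs a factor $d$, and their guarantee remains local. Zheng et al. (2024) and Takao et al. (2026) give practical derivative-free methods with diffusion priors.

Su and Kasai (2025) use a normalized form of (2), computed from a known gradient, as the noise in a reverse diffusion. The idea of carrying guidance inside the diffusion noise is present there. Our results determine how many directions it requires.

Sparsity is known to reduce the dimension dependence of ZO optimization (Balasubramanian and Ghadimi, 2022). Halikias et al. (2026) and Dereziński et al. (2026) prove transpose-free lower bounds for linear algebra without a prior.

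### A.2 Algorithms with an Explicit Forward Model

Restricted condition number bounds are classical sufficient conditions for projected gradient descent (Blumensath, 2011; Shah and Hegde, 2018). Theorem 2 shows that, without the adjoint, the value two is a barrier for every algorithm. Leong and Traonmilin (2025) prove recovery with diffusion priors on convex sets and low-rank Gaussian mixtures. Lee, Xu and Chi (2026) treat sparse priors. Jalal et al. (2021) bound the number of measurements for general priors. These works do not count forward runs.

We use four known ideas:

- Gaussian tilts, from stochastic localization (Eldan, 2013);
- the exponential-weights potential (Cesa-Bianchi and Lugosi, 2006);
- truncated likelihood ratios for matrix queries (Simchowitz et al., 2018);
- the view of a backprojected residual as a Gaussian observation (Metzler et al., 2016).

## B Theoretical Results

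**Notation.** Constants may change from line to line, and $\zeta,\zeta'$ are independent standard Gaussian vectors. Sections B.1 and B.2 use the normalized units of Section 3.1, in which $\sigma=1$, $1\le\alpha\le\Lambda^2$ and $\beta\le C$.

### B.1 Proof of Proposition 1 and a Lemma

For independent $W,W'\sim\nu$,

$$
\|Jz\|^2=\mathbb E\|J(w-W)\|^2-\tfrac12\mathbb E\|J(W-W')\|^2.
$$

We have $\mathbb E\|w-W\|^2=\|z\|^2+V$ and $\frac12\mathbb E\|W-W'\|^2=V$. Applying (b) to both terms gives the lower bound. Dropping the second term gives the upper bound. $\square$

**Lemma 1.** *Assume the hypotheses of Theorem 1 and use the notation of Proposition 1. If $\|c-\bar w\|\le\delta$ and $g=-\nabla f(c)$, then*

$$
\langle g,z\rangle\ge(1-\lambda)(1-\eta)f(c)-f(w)+\tfrac12(\|z\|^2-\kappa V)-1, \tag{6}
$$

$$
\langle g,z\rangle^2\le2\beta f(c)(\|z\|^2+V),\qquad\|g\|^2\le2\Lambda^2f(c), \tag{7}
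$$

$$
f(c)\le C(1+f(w)+\|z\|^2+V). \tag{8}
$$

*Proof.* Put $J=A'(c)$, $r=y-A(c)$ and $h=A(w)-A(c)$. Then $g=J^\top r$, so (7) follows from Proposition 1 and (a).

By (c) and the identity $\|r-h\|^2=2f(w)$,

$$
\langle g,w-c\rangle\ge\langle r,h\rangle-\eta\|r\|\|h\|\ge(1-\eta)f(c)+\tfrac{1-\eta}2\|h\|^2-f(w).
$$

Part (c) also gives $\|J(w-c)\|\le(1+\eta)\|h\|$. Hence

$$
(1-\eta)\|h\|^2\ge\|J(w-c)\|^2/\alpha\ge\|z\|^2-\kappa V-2\Lambda^2R\delta.
$$

Finally, $|\langle g,c-\bar w\rangle|\le\Lambda\delta(f(c)+\frac12)$. The bound on $\delta$ now gives (6). Combining (6), (7) and the AM–GM inequality gives (8). $\square$

### B.2 Proof of Theorem 1

Let $\nu_j=p_{\theta_j,at_j}$, with mean $\bar w_j$. Define

$$
z_j=w-\bar w_j,\quad V_j=\mathbb E_{\nu_j}\|z_j\|^2,\quad W_j=\mathbb E_\pi\|z_j\|^2,\quad f_j=f(c_j).
$$

Let $g_j,\hat g_j,M_j$ be as in (3). If $g_j=0$, define $M_j$ using any fixed direction. Put

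$$
\phi_j(w)=\Delta_j\big(\langle\hat g_j,z_j\rangle-\tfrac a2\|z_j\|^2\big),\qquad Z_j=\mathbb E_{\nu_j}e^{\phi_j}.
$$

**Step 1: the multiplicative update.** By (4), $d\nu_{j+1}/d\nu_j$ is proportional to $\exp(\phi_j+\Delta_j\langle o_j,z_j\rangle)$, where $o_j=a(c_j-\bar w_j)+\hat g_j^\mu-\hat g_j$.

All $c_j$ lie in a fixed compact set, so the total number of directions has a deterministic bound. Choose $B$ so that all directions have norm at most $B$ with probability at least $1-\varepsilon/5$. On that event, local uniform continuity of $\nabla f$ gives $\|\hat g_j^\mu-\hat g_j\|\le1/(1+R)$ for small $\mu$. If $\nabla f$ is $L$-Lipschitz, it suffices that $\mu\le1/(LB^3(1+R))$.

Since $\|z_j\|\le R$, we get $|\langle o_j,z_j\rangle|\le2$. As $\sum_j\Delta_j=1$, it follows that

$$
\Big|\log\frac{d\nu_j}{dp}-\sum_{i<j}(\phi_i-\log Z_i)\Big|\le4\quad\text{on }S. \tag{9}
$$

**Step 2: a good event.** The bound $\Pr(|\chi_b^2/b-1|>\lambda)\le2e^{-b\lambda^2/8}$ shows that all $M_j$ lie in $[1-\lambda,1+\lambda]$ with probability at least $1-\varepsilon/5$.

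Let $\mathcal H_j$ be generated by the first $j$ iterations and $M_j$. Given $\mathcal H_j$, the vector $\Delta_j\hat g_j$ is Gaussian with mean $\Delta_jM_jg_j$. When $M_j\le1+\lambda$, equations (3), (4) and (7) bound its covariance by $(\gamma-8\lambda)\Delta_jI$. In that case

$$
\psi_j(w):=\log\mathbb E[e^{\phi_j(w)}\mid\mathcal H_j]\le\bar\phi_j(w):=\Delta_j\Big(M_j\langle g_j,z_j\rangle-\frac{\kappa+5\lambda}2\|z_j\|^2\Big).
$$

In the same case, $\omega_j=\Delta_j\langle\hat g_j-M_jg_j,\mathbb E_\pi z_j\rangle$ has conditional variance $s_j^2\le\Delta_jW_j$.

Whatever the values of $M_j$, the following are nonnegative martingales starting at 1:

$$
\int e^{\sum_{i<j}(\phi_i-\psi_i)}dp,\qquad
\prod_{i<j}\frac{Z_i}{\mathbb E_{\nu_i}e^{\psi_i}},\qquad
e^{-\sum_{i<j}(\lambda\omega_i+\lambda^2s_i^2/2)}. \tag{10}
$$

By Ville's maximal inequality, each stays below $5/\varepsilon\le e^{1/\lambda}$ with probability at least $1-\varepsilon/5$. We work on the intersection of the five events above. The rest of the proof is deterministic.

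**Step 3: the potential inequality.** Define the remainder $e_i=\mathbb E_{\nu_i}(e^{\bar\phi_i}-1-\bar\phi_i)$. Since $\mathbb E_{\nu_i}z_i=0$, the second martingale in (10) and the inequality $\log u\le u-1$ give

$$
\sum_{i<j}\log Z_i\le\lambda^{-1}+\sum_{i<j}\Big(e_i-\frac{\kappa+5\lambda}2\Delta_iV_i\Big).
$$

The third martingale gives $\sum_{i<j}\omega_i\ge-\lambda^{-2}-\frac\lambda2\sum_{i<j}\Delta_iW_i$. Multiplying (6) by $M_i$ and integrating against $\pi$ gives

$$
\frac{\mathbb E_\pi\phi_i-\omega_i}{\Delta_i}\ge(1-2\lambda)(1-\eta)f_i-(1+\lambda)\mathbb E_\pi f+\lambda W_i-\frac{(1+\lambda)\kappa}2V_i-2.
$$

Nonnegativity of $\mathrm{KL}(\pi\|\nu_j)$ means that $\mathbb E_\pi\log(d\nu_j/dp)\le\mathrm{KL}(\pi\|p)$. Insert (9) and the last three bounds. Using $\mathrm{KL}(\pi\|p)+\mathbb E_\pi f\le K$ and $6+\lambda^{-1}+\lambda^{-2}\le3\lambda K$, we obtain, for every $j\le N$,

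$$
\sum_{i<j}\Delta_i\Big[(1-2\lambda)(1-\eta)f_i+\frac\lambda2(V_i+W_i)\Big]\le(1+4\lambda)K+\sum_{i<j}e_i. \tag{11}
$$

**Step 4: the remainders.** We show by induction that $e_j\le\lambda K/N$. Suppose this holds for all $i<j$. Then (11) gives

$$
\sum_{i<j}\Delta_i(f_i+V_i+W_i)\le CK/\lambda. \tag{12}
$$

By (7) and AM–GM, for every $i$,

$$
\bar\phi_i\le-\lambda\Delta_i\|z_i\|^2+C\lambda^{-1}\Delta_i(f_i+V_i). \tag{13}
$$

Jensen's inequality gives $\log Z_i\ge-\Delta_iV_i/2$. Let $U_j(w)=\sum_{i<j}\Delta_i\|w-\bar w_i\|^2$. Equations (9), (12) and (13) yield

$$
e^{\lambda U_j}\frac{d\nu_j}{dp}\le e^{CK/\lambda^2}\,e^{\sum_{i<j}(\phi_i-\psi_i)}.
$$

Integrating against $p$ and using the first martingale gives $\mathbb E_{\nu_j}e^{\lambda U_j}\le e^{CK/\lambda^2}$. With $H=K/\lambda^3$, it follows that $\mathbb E_{\nu_j}U_j^2\le CH^2$. Also $\mathbb E_\pi U_j\le CH$ by (12).

For $j\ge1$, convexity gives $U_j(w)\ge t_j\|w-v_j\|^2$, where $v_j=t_j^{-1}\sum_{i<j}\Delta_i\bar w_i$. Hence $\|\bar w_j-v_j\|^2\le CH/t_j$. It follows that $V_j$, $W_j$ and $(\mathbb E_{\nu_j}\|z_j\|^4)^{1/2}$ are at most $CH/t_j$. For every $j\ge0$, they are also at most $R^2\le1/t_*$. Averaging (8) over $\pi$ to bound $f_j$, we conclude that

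$$
f_j+V_j+W_j+(\mathbb E_{\nu_j}\|z_j\|^4)^{1/2}\le\frac{CH}{t_j+t_*}.
$$

Since $\Delta_j\le\rho(t_j+t_*)$, (13) gives $\bar\phi_j\le C\rho H/\lambda\le1$. The inequality $e^u-1-u\le u^2$ for $u\le1$, together with (7), then gives

$$
e_j\le C\Delta_j^2\big(f_jV_j+\mathbb E_{\nu_j}\|z_j\|^4\big)\le C\rho^2H^2.
$$

These constants do not depend on $C_0$. Because $N\le3\ell/\rho$, a large $C_0$ makes the right side at most $\lambda K/N$. This closes the induction.

**Step 5: conclusion.** At $j=N$, the right side of (11) is at most $(1+5\lambda)K$. The number of evaluations is therefore

$$
\sum_{j<N}(b_j+1)\le N(b_*+2)+\frac{(1+\lambda)(1+5\lambda)}{(1-2\lambda)(1-8\lambda/\gamma)}\cdot\frac{2\Lambda^2K}{(1-\eta)\gamma}.
$$

The first fraction is at most $1+\varepsilon$. In our units, $\frac1{(1-\eta)\gamma}=\big(\frac{1+\eta}{1-\eta}\big)^2\frac1\Gamma$. This proves (5).

Finally, convexity and (12) give

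$$
\mathbb E_\pi\|w-\hat x\|^2\le2\sum_{j<N}\Delta_jW_j+2\delta^2\le CK/\lambda.
$$

Restoring the original units multiplies this bound by at most $C\sigma^2/\alpha$. $\square$

### B.3 Proof of Corollary 1

Assumption 2 at $v=x$ gives, for $w\in S$,

$$
\frac{\sqrt\alpha}{1+\eta}\|w-x\|\le\|A(w)-A(x)\|\le\frac{\sqrt\beta}{1-\eta}\|w-x\|.
$$

The upper bound shows that $f\le\varepsilon k$ on $S\cap B(x,r)$, so $F\le K$. The lower bound and $\mathbb E_\pi f\le K$ give $\mathbb E_\pi\|w-x\|^2\le C(\sigma^2K+\tau^2)/\alpha$. Theorem 1 and the triangle inequality finish the proof. $\square$

### B.4 Proof of Theorem 2

The lower bound uses a set that no low-dimensional subspace captures well.

**Lemma 2.** *Let $\varepsilon\in(0,1/2]$, $k\ge1$ and $Ck/\varepsilon^2\le n\le d/4$. Put $h=(1+\varepsilon)n/d$. There is a set $S$ of $\lfloor e^k\rfloor$ unit vectors such that:*

- *distinct points satisfy $|\langle w,w'\rangle|\le C\sqrt{k/d}$;*
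- *for every $U\in\mathbb R^{d\times n}$ with orthonormal columns, at most $N_0=\lceil C\varepsilon^{-2}d\log(d/\varepsilon)\rceil$ points satisfy $\|U^\top w\|^2>h$.*

*Proof.* Draw the points independently and uniformly from the sphere. The first property holds with probability at least $3/4$ by a union bound.

For fixed $U$, concentration on the sphere gives

$$
\Pr\big(\|U^\top w\|>(1+\varepsilon/5)\sqrt{n/d}\big)\le2e^{-c\varepsilon^2n}.
$$

The probability that at least $N_0$ points exceed this level is at most $(2e^{k-c\varepsilon^2n})^{N_0}\le e^{-c\varepsilon^2nN_0/2}$.

The matrices $U$ have an operator-norm net of radius $(\varepsilon/5)\sqrt{n/d}$ and size at most $(15\sqrt d/\varepsilon)^{nd}$. A union bound over the net, together with $(1+2\varepsilon/5)^2\le1+\varepsilon$, gives the second property with probability at least $3/4$. $\square$

Fix $y\in\mathbb R^m$. Draw $x$ uniformly from $S$, let $G$ be an independent standard Gaussian matrix, and set

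$$
A=yx^\top+m^{-1/2}G(I-xx^\top). \tag{14}
$$

Then $Ax=y$. Taking $\|y\|<1$ shrinks the signal direction and leaves its orthogonal complement unchanged.

**Lemma 3.** *Every algorithm that makes at most $n-1$ queries to (14) satisfies*

$$
\Pr(\|\hat x-x\|\le1/2)\le\Big[\frac{N_0}{|S|}\exp\Big(mh^2+\frac{1+\varepsilon}2mh\|y\|^2\Big)\Big]^{\varepsilon/(1+\varepsilon)}.
$$

*Proof.* Fix the algorithm's random seed. By linearity we may assume its queries are orthonormal. Add queries so that there are exactly $n$, say $q_1,\dots,q_n$, and their span contains $\hat x$. Put $v_i=\langle q_i,x\rangle$ and $E_x=\{\sum_iv_i^2>h\}$. Outside $E_x$ we have $\|\hat x-x\|^2\ge1-h>1/4$, so it suffices to bound the probability of $E_x$.

Let $P_x$ denote the law given $x$, and let $P_0$ denote the law when $A=G/\sqrt m$. Under $P_0$ the queries do not depend on $x$, so Lemma 2 gives $\sum_xP_0(E_x)\le N_0$.

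Now fix $x$. Stop the run just before $\sum v_i^2$ would first exceed $h$, or at the end if it never does. The stopped transcript determines $E_x$. Append one more orthonormal query that makes $\sum v_i^2$ exactly $h$. This is possible because $h<1$ and the unqueried subspace has dimension at least two.

Let $Y_i=\sqrt m\,Aq_i$ be the answers in this modified run. For nonadaptive queries, the rows of $Y$ are independent. Row $l$ has law $\mathcal N(\sqrt m\,y_lv,\,I-vv^\top)$ under $P_x$ and $\mathcal N(0,I)$ under $P_0$. The likelihood ratio is thus

$$
L=\frac{d\mathcal N(\sqrt{mh}\,y,\,(1-h)I_m)}{d\mathcal N(0,I_m)}(X),\qquad X=h^{-1/2}\sum_iv_iY_i.
$$

The same formula holds for adaptive queries. Each query is a function of earlier answers, so the transcript density is the same product of conditional Gaussian densities, evaluated at the realized queries.

Under $P_0$, each $Y_i$ is a fresh standard Gaussian vector. The weights $v_i$ are predictable and their squares sum to exactly $h$. Hence $X\sim\mathcal N(0,I_m)$, and a Gaussian integral gives

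$$
\mathbb E_0L^{1+\varepsilon}=\big[(1-h)^\varepsilon(1+\varepsilon h)\big]^{-m/2}\exp\frac{\varepsilon(1+\varepsilon)mh\|y\|^2}{2(1+\varepsilon h)}
\le\exp\Big(\varepsilon mh^2+\frac{\varepsilon(1+\varepsilon)}2mh\|y\|^2\Big).
$$

Hölder's inequality gives $P_x(E_x)\le(\mathbb E_0L^{1+\varepsilon})^{1/(1+\varepsilon)}P_0(E_x)^{\varepsilon/(1+\varepsilon)}$. Averaging over $x$ and using concavity proves the lemma. $\square$

**The instances satisfy Assumption 2.** Suppose $k\to\infty$, $k=o(m)$ and $m\le d$. Gaussian concentration and a union bound show that, with probability $1-o(1)$, every nonzero $u\in S-S$ satisfies

$$
\|Au\|^2=\|u\|^2-(1-\|y\|^2)\langle u,x\rangle^2+O(\sqrt{k/m})\|u\|^2.
$$

By Lemma 2, $\langle u,x\rangle^2/\|u\|^2\le\frac12+O(\sqrt{k/d})$. Thus, for $\|y\|\le1$ and $s=C\sqrt{k/m}$, with probability $1-o(1)$,

$$
\frac{1+\|y\|^2}2-s\le\frac{\|Au\|^2}{\|u\|^2}\le1+s,\qquad\|A\|\le\sqrt{d/m}+3. \tag{15}
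$$

Multiplying $A$ and $y$ by a known scalar does not affect Lemma 3.

**Lower bound in (a).** Fix a small $\varepsilon>0$. Take $d=\lfloor m\Lambda^2/\beta\rfloor$ and $\|y\|^2=\Gamma/\beta+3\varepsilon\le1$ in (14), and scale the instance by $\sqrt{(1-\varepsilon)\beta}$. We have $(1-\varepsilon)(\alpha+\frac32\varepsilon\beta)>\alpha$ and $d/m\to\infty$. By (15), Assumption 2 therefore holds with probability $1-o(1)$. Set

$$
n=\Big\lfloor(1-4\varepsilon)\frac{2kd}{m\|y\|^2}\Big\rfloor\sim(1-4\varepsilon)\frac{2\Lambda^2k}{\Gamma+3\varepsilon\beta}.
$$

Then $n/k\to\infty$ and $n/d\to0$, so Lemma 2 applies. Moreover, $\log N_0=o(k)$ and $mh^2=O(k^2/m)=o(k)$, while

$$
\tfrac{1+\varepsilon}2mh\|y\|^2\le(1+\varepsilon)^2(1-4\varepsilon)k\le(1-\varepsilon)k.
$$

By Lemma 3, the success probability tends to zero, and it still does so after conditioning on Assumption 2. Letting $\varepsilon\downarrow0$ proves the bound.

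**Lower bound in (b).** Take $\varepsilon=1/2$, $d=\lfloor m\Lambda^2/(16\beta)\rfloor\ge m$ and $\|y\|^2=3s$. Scale by $\sqrt{\beta/(1+s)}$. By (15), the restricted constants lie in $[\beta/2,\beta]\subseteq[\alpha,\beta]$, and the norm is at most $\Lambda$.

Take $n=\lfloor c\,d\sqrt{k/m}\rfloor$. Again $n/k\to\infty$ and $n/d\to0$. For a small constant $c$, the argument of the exponential in Lemma 3 is at most $k/2$. The success probability tends to zero, so $Q=\Omega(\Lambda^2\sqrt{km}/\beta)$.

**Upper bound in (a).** Apply Theorem 1 with the uniform prior on $S$, the exact denoiser, $K=k$ and $\sigma^2=\alpha/k^2$. Stop if the budget (5) is exceeded. For fixed $\varepsilon$, the second term in (5) is $O(k\log^3k)=o(\Lambda^2k)$. Both $\mathbb E_\pi\|w-\hat x\|^2$ and $\mathbb E_\pi\|w-x\|^2\le2\sigma^2k/\alpha$ tend to zero. Letting $\varepsilon\downarrow0$ proves the bound.

**Upper bound in (b).** Query $2n$ independent Gaussian vectors, with $n\ge Ck$. Use them to form two independent sketches $T,T'$ of the form $\frac1n\sum_iu_iu_i^\top$. Return the $w\in S$ that minimizes

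$$
\Phi(w)=\langle y-ATw,\;y-AT'w\rangle,
$$

which can be computed from the answers.

Fix $w$ and put $r=y-Aw$. By (3), $ATw=Aw+E$, where

$$
E=(M-1)Aw+\|w\|\sqrt{M/n}\,AP_w^\perp\zeta.
$$

Likewise $AT'w=Aw+E'$ for an independent copy $E'$. The matrix $B=P_w^\perp A^\top AP_w^\perp$ has rank at most $m$ and norm at most $\Lambda^2$. Gaussian tail bounds show that, with probability at least $1-e^{-2k}$,

$$
|M-1|,\,|M'-1|\le C\sqrt{k/n},\qquad|\zeta^\top B\zeta'|\le C\sqrt k\,\|B\zeta'\|\le C\Lambda^2\sqrt{km},
$$

and

$$
|\langle r,E+E'\rangle|\le C\Lambda\|r\|\sqrt{k/n},\qquad|\langle E,E'\rangle|\le C\Lambda^2\sqrt{km}/n.
$$

By AM–GM and a union bound, $|\Phi(w)-\|r\|^2|\le\frac12\|r\|^2+C\Lambda^2\sqrt{km}/n$ for all $w\in S$, with probability at least $1-e^{-k}$. Comparing the minimizer with $x$ gives $\alpha\|\hat x-x\|^2\le C\Lambda^2\sqrt{km}/n$. This proves the bound. $\square$

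### B.5 Proof of Theorem 3

With a Poisson batch size, the normalized ZO estimator is Gaussian up to an exponentially small error.

**Lemma 4.** *Let $w\ne0$, $s\ge0$ and $\varepsilon'\in(0,1)$. Given queries $u\mapsto\langle w,u\rangle$, one can sample $\mathcal N(\sqrt s\,w/\|w\|,I)$ within total variation $\varepsilon'$ using $s+1+2\log(1/\varepsilon')$ queries on average.*

*Proof.* Put $s'=s+2\log(1/\varepsilon')$ and draw $b=1+2\,\mathrm{Poisson}(s'/2)$. As in (3),

$$
v=\frac{\sum_{i\le b}\langle w,u_i\rangle u_i}{(\sum_{i\le b}\langle w,u_i\rangle^2)^{1/2}}=\chi_b\frac w{\|w\|}+P_w^\perp\zeta.
$$

By the Poisson representation of the noncentral chi-square law, $\chi_b$ is distributed as $|\mathcal N(\sqrt{s'},1)|$. So $v$ is within total variation $e^{-s'/2}\le\varepsilon'$ of $\mathcal N(\sqrt{s'}\,w/\|w\|,I)$. Return $\sqrt{s/s'}\,v+\sqrt{1-s/s'}\,\zeta'$. $\square$

**The algorithm.** Split $\sqrt m\,A$ into $J$ disjoint blocks $G_j$ of $q=\lfloor m/J\rfloor$ rows. Put $\tau^2=m\sigma^2$ and $\theta_0=0$.

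At step $j$, compute $c_j=D(\theta_j,t_j)$. One query gives block $j$ of $\sqrt m(y-Ac_j)$, namely $r=G_je+\tau\xi_j$, where $e=x-c_j$ and $\xi_j\sim\mathcal N(0,I_q)$. Define

$$
w=\frac{G_j^\top r}{\|r\|},\qquad a_j=\frac{\sqrt{\Delta_j}\,\|r\|}q,\qquad\varrho^2=d+q-\min\Big\{q,\frac{q^2\tau^2}{\|r\|^2}\Big\}.
$$

Each value $\langle w,u\rangle$ costs one forward query. Abort if $\sum_{i\le j}a_i^2>8\mathcal L/(\varepsilon q)$; by hypothesis, this cap is at most $1/2$. Otherwise use Lemma 4, with $\varepsilon'=\varepsilon/(4J)$, to draw

$$
v_j\sim\mathcal N\big(a_j\varrho\,w/\|w\|,\,(1-a_j^2)I\big).
$$

Set $\theta_{j+1}=\theta_j+\Delta_jc_j+\sqrt{\Delta_j}\,v_j$, and finally return $z=\theta_J/T$.

The parameter $s$ of Lemma 4 is $a_j^2\varrho^2/(1-a_j^2)\le4da_j^2$. The cap therefore gives the stated query bound.

**One step.** At a total variation cost of $\varepsilon/4$, assume that all the draws are exact. Condition on $x$ and the past, and put $s_j^2=\|e\|^2+\tau^2$. Block $j$ has not yet been used, so $X=\|r\|^2/s_j^2\sim\chi_q^2$, and

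$$
w\mid r\sim\mathcal N\big(\|r\|e/s_j^2,\;I-ee^\top/s_j^2\big).
$$

With an independent scalar $g\sim\mathcal N(0,1)$, define

$$
w^*=w+(q/X-1)\|r\|e/s_j^2+ge/s_j.
$$

Given $X$, we have $a_jw^*\sim\mathcal N(\sqrt{\Delta_j}\,e,a_j^2I)$. Replacing the mean of $v_j$ by $a_jw^*$ would thus give the ideal increment $\mathcal N(\sqrt{\Delta_j}\,e,I)$. By joint convexity, the KL divergence of the ideal increment from the actual one, averaged over $X$, is at most

$$
2\,\mathbb E\,a_j^2\|w-w^*\|^2+2\,\mathbb E\,a_j^2(\varrho-\|w\|)^2. \tag{16}
$$

The first expectation is at most $\Delta_js_j^2\,\mathbb E(1-X/q)^2+\mathbb Ea_j^2=3\Delta_js_j^2/q$.

For the second, append the coordinate $\langle\xi_j,r\rangle/\|r\|$ to $w$. The resulting vector equals $\sqrt X\,(e,\tau)/s_j$ plus an independent standard Gaussian vector orthogonal to $(e,\tau)$. With $u=\tau^2/s_j^2$, this gives

$$
\|w\|^2=X+\chi_d^2-(\sqrt{Xu}+g')^2,
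$$

where $g'$ is a centered Gaussian of variance at most 1. For $u\in[0,1]$, we have $|\min\{q,q^2u/X\}-qu|\le|X-q|$. Consequently,

$$
\mathbb E[(\varrho^2-\|w\|^2)^2\mid X]\le C\big(d+X+(X-q)^2\big).
$$

Now use $\varrho^2\ge d\ge q$ and $a_j^2=\Delta_js_j^2X/q^2$. They show that (16) is at most $C\Delta_js_j^2/q$.

**All steps.** Consider the ideal process, in which each $X$ is a fresh $\chi_q^2$ variable and each $v_j$ is the ideal increment. There $\theta_j$ has the law of $t_jx+\sqrt{t_j}\,\zeta$ given $x$. Hence $\mathbb E\sum_j\Delta_js_j^2=2\mathcal L$ and $\mathbb E\sum_ja_j^2=2\mathcal L/q$. By Markov's inequality, it exceeds the cap with probability at most $\varepsilon/4$.

Apply the same abort rule to both processes. The chain rule, with expectations under the ideal process, bounds their KL divergence by $C\mathcal L/q$. By Pinsker's inequality and the hypothesis on $m$, their total variation distance is at most $\varepsilon/4$. Adding the three errors proves the theorem. $\square$
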